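\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\vz}{\operatorname{vec}_0(z)}

\title{A Direct Proof of the Residual Lower Bound\\ for Infinite GMRES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the residual lower bound of Gao and Jiang for
infinite GMRES on the right-preconditioned Taylor companion linearization of
$A(s)x(s)=z$. For $|s|>1$ and square-summable Taylor coefficients, their
theorem keeps the linearized residual away from zero. We obtain the same
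inequality, under the same hypotheses, by estimating the first block and the
remaining blocks of the residual separately. The proof needs no Toeplitz
structure, QR factorization, or formula for the minimal residual, and it
applies to every trial vector with the zero pattern of the iterates. Scalar
polynomial examples show that the inequality is the best one that depends only
on $|s|$ and the norm of the row of Taylor coefficients.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

We study the iterative solution of the family of linear systems
\[
  A(s)x(s)=z,\qquad s\in\mathbb C,
\]
in which $z\in\mathbb C^n$ is a given nonzero vector and
$A(s)\in\mathbb C^{n\times n}$ is analytic near the origin, with $A(0)$
nonsingular.

When the parameter enters as a shift, GMRES \cite{Saad1986} can treat all its
values in one Krylov space \cite{Frommer1998}. Infinite GMRES (infGMRES)
\cite{Jarlebring2022} reduces analytic dependence to this case by a companion
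linearization, following the infinite Arnoldi method \cite{Jarlebring2012}.
The right-preconditioned linearization considered here is due to Correnty,
Jarlebring, and Soodhalter \cite{Correnty2024}. Later work includes an
application to contour-integral eigensolvers \cite{Liu2025} and the fast
Toeplitz implementations of Gao and Jiang \cite{Gao2026}.

Gao and Jiang also found an obstruction to convergence. Let $A_j$ be the
Taylor coefficients of $A$, and let $\cR_m(s)$ be the norm of the linearized
residual after $m$ steps. They prove \cite[Theorem~5.2]{Gao2026} that, for
$|s|>1$,
\begin{equation}
  \frac{\cR_m(s)}{\|z\|_2}\ge\frac{|s|-1}{\sqrt{(|s|-1)^2+C_m^2}},
  \qquad C_m\coloneqq\|[A_0,\ldots,A_{m-1}]\|_2 .
  \label{eq:bound}
\end{equation}
Their proof, the only one we know of, rests on a detailed description of the
Arnoldi process. It identifies a block Toeplitz matrix in the Krylov sequence,
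expresses the Hessenberg matrix through nested QR factors, and builds a
nilpotent contraction from these factors. It then derives an exact formula for
$\cR_m(s)$ involving the resolvent of this contraction, which is estimated by
a Neumann series; see \cite[Lemma~3.1, Theorem~4.1, and Lemma~5.1]{Gao2026}.

Our approach is to undo the preconditioning and read the bound from the block
rows of the companion pencil. The lower block rows show that a trial vector
with a small residual must be small, provided that its last block is zero. The
first block row shows that a small trial vector cannot produce $z$. Each
statement is one triangle inequality, and the Cauchy--Schwarz inequality
combines them into \eqref{eq:bound}. No result of \cite{Gao2026} is used.

Section~\ref{sec:review} defines the method. Section~\ref{sec:bound} contains
the proof. Section~\ref{sec:sharpness}, on which the proof does not depend,
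discusses sharpness and scaling, and Section~\ref{sec:conclusions} concludes.

\section{Review of infGMRES}
\label{sec:review}

We use the formulation of \cite{Correnty2024} with the notation of
\cite{Gao2026}, and work in exact arithmetic. Write $A(s)=\sum_{j\ge0}A_js^j$.
Fix an iteration number $m\ge1$ and a truncation degree $q\ge m$. A column
vector in $\mathbb C^{(q+1)n}$ is written $v=(v_0,\ldots,v_q)$, with blocks
$v_j\in\mathbb C^n$. The companion linearization is
\begin{equation}
  (\cL_0-s\cL_1)v=\vz,\qquad \vz\coloneqq(z,0,\ldots,0),
  \label{eq:pencil}
\end{equation}
where
\begin{equation}
  \cL_0v\coloneqq\Bigl(\sum_{j=0}^qA_jv_j,\ v_1,\ldots,v_q\Bigr),
  \qquad
  \cL_1v\coloneqq(0,v_0,\ldots,v_{q-1}).
  \label{eq:actions}
\end{equation}
The matrix $\cL_0$ is invertible because $A_0$ is.

Starting from $\vz/\|z\|_2$, infGMRES performs $m$ Arnoldi steps with
$\cL_1\cL_0^{-1}$ to obtain
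\[
  \cL_1\cL_0^{-1}\cU_m=\cU_{m+1}\underline H_m,
  \qquad \cU_{m+1}^*\cU_{m+1}=I_{m+1}.
\]
With $\underline I_m$ denoting $I_m$ followed by a zero row, the residual norm
is
\[
  \cR_m(s)\coloneqq\min_{y\in\mathbb C^m}
  \bigl\|\,\|z\|_2e_1-(\underline I_m-s\underline H_m)y\bigr\|_2 .
\]
Multiplying the vector inside the norm by $\cU_{m+1}$ gives the usual
equivalent form
\begin{equation}
  \cR_m(s)=\min_{v\in\operatorname{Range}(\cL_0^{-1}\cU_m)}
  \|\vz-(\cL_0-s\cL_1)v\|_2 .
  \label{eq:residual}
\end{equation}

The method is designed so that its vectors end in zero blocks. By
\eqref{eq:actions}, $\cL_0$ and its inverse alter only block $0$, while
$\cL_1$ moves each block down by one position. For $1\le k\le q$, the last
nonzero block of $(\cL_1\cL_0^{-1})^k\vz$ is therefore block $k$, which equals
$A_0^{-1}z$. Hence the $m$ Arnoldi steps do not break down, and
\begin{equation}
  \operatorname{Range}(\cL_0^{-1}\cU_m)\subseteq
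  \cE_m\coloneqq\{v:\ v_m=\cdots=v_q=0\}.
  \label{eq:support}
\end{equation}
Increasing $q$ only appends zero blocks, so $\cR_m(s)$ is the same for all
$q\ge m$.

\section{The residual lower bound}
\label{sec:bound}

We bound the residual on all of $\cE_m$.

\begin{lemma}[Residual of a vector with a zero tail]
\label{lem:tail}
Let $1\le m\le q$ and $\delta\coloneqq|s|-1>0$. For every $v\in\cE_m$, the
residual $r=\vz-(\cL_0-s\cL_1)v$ satisfies
\[
  \delta\|z\|_2\le\sqrt{\delta^2+C_m^2}\;\|r\|_2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:actions}, we have $r=(r_0,r_+)$ with
\[
  r_0=z-\sum_{j=0}^{m-1}A_jv_j,
  \qquad
  r_+=s\,(v_0,\ldots,v_{q-1})-(v_1,\ldots,v_q).
\]
Since $v_q=0$, the vector $(v_0,\ldots,v_{q-1})$ has norm $\|v\|_2$. The
vector $(v_1,\ldots,v_q)$ has norm at most $\|v\|_2$. The triangle inequality
thus gives
\begin{equation}
  \|z\|_2\le\|r_0\|_2+C_m\|v\|_2,
  \qquad
  \delta\|v\|_2\le\|r_+\|_2 .
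  \label{eq:two}
\end{equation}
Eliminating $\|v\|_2$ and applying the Cauchy--Schwarz inequality in
$\mathbb R^2$, we get
\[
  \delta\|z\|_2\le\delta\|r_0\|_2+C_m\|r_+\|_2
  \le\sqrt{\delta^2+C_m^2}\;\|r\|_2 .
  \qedhere
\]
\end{proof}

\begin{theorem}[Residual lower bound of Gao and Jiang]
\label{thm:main}
Let $z\ne0$, and let $A$ be analytic near the origin with $A_0$ nonsingular.
For all $m\ge1$ and $|s|>1$,
\[
  \frac{\cR_m(s)}{\|z\|_2}
  \ge\frac{|s|-1}{\sqrt{(|s|-1)^2+C_m^2}} .
\]
Furthermore,
$C_m\le C_\infty\coloneqq\bigl(\sum_{j\ge0}\|A_j\|_2^2\bigr)^{1/2}$, so the
bound also holds with $C_\infty$ in place of $C_m$. The constant $C_\infty$ is
finite whenever $A$ is analytic on a disk $\{|\zeta|<R\}$ with $R>1$.
\end{theorem}

\begin{proof}
By \eqref{eq:support}, Lemma~\ref{lem:tail} applies to a minimizer in
\eqref{eq:residual}, which proves the bound. The assertions about $C_\infty$
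follow from the same standard estimates as in \cite{Gao2026}. First,
$C_m^2=\|\sum_{j<m}A_jA_j^*\|_2\le C_\infty^2$. Second, if $1<\rho<R$, then
$\sum_jA_j\rho^j$ converges, so $\|A_j\|_2=\mathcal O(\rho^{-j})$ and
$C_\infty<\infty$.
\end{proof}

\begin{remark}[Relation to the original proof]
The inequalities \eqref{eq:two} play the roles of the estimates
$\|z\|_2\|b_m\|_2\le C_m$ and $\|(sI_m-K_m)^{-1}\|_2\le1/\delta$ in
\cite{Gao2026}, where $b_m$ and $K_m$ are formed from the Toeplitz QR factors.
There, the constructions listed in Section~\ref{sec:introduction} are needed
to establish these estimates and to connect them with $\cR_m(s)$. In the
coordinates of \eqref{eq:pencil}, the contraction is just the block shift, and
the estimates concern the residual itself. The second inequality in
\eqref{eq:two} is the textbook argument that $S-\lambda I$ is bounded below
when $S$ is the unilateral shift and $|\lambda|<1$; see, for example,
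\cite{Halmos1982}.
\end{remark}

\begin{remark}[Inexact solves]
\label{rem:inexact}
Lemma~\ref{lem:tail} does not require $v$ to lie in a Krylov space. Inexact
infGMRES \cite{Correnty2024} replaces the solves with $A_0$ by approximations
that may vary from step to step. The approximate preconditioners still alter
only block $0$, so the $m$th approximate solution of \eqref{eq:pencil} lies in
$\cE_m$. For $|s|>1$, its true residual in \eqref{eq:pencil} therefore obeys
the same lower bound, whatever the inner tolerances.
\end{remark}

\section{Sharpness and parameter scaling}
\label{sec:sharpness}

The proof suggests where to look for near equality: the blocks of $v$ should
have equal size and rotate with the phase of $s$, and the Taylor coefficients
should cancel this rotation. Scalar problems suffice. (The simplest one,
$A\equiv1$, turns \eqref{eq:pencil} into a system with a scaled Jordan block,
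for which GMRES is analyzed in \cite{Ipsen2000,Liesen2004}.)

\begin{proposition}[Asymptotic sharpness]
\label{prop:sharp}
Fix $|s|>1$ and $C>0$, and put $\delta=|s|-1$ and $\omega=s/|s|$. For
$m\ge1$, take $n=1$, $z=1$, and
\[
  A(\zeta)=\frac{C}{\sqrt m}\sum_{j=0}^{m-1}(\zeta/\omega)^j .
\]
Then $C_m=C_\infty=C$, and
\[
  \frac{\delta}{\sqrt{\delta^2+C^2}}\le\cR_m(s)\le
  \frac{\delta_m}{\sqrt{\delta_m^2+C^2}},
  \qquad
  \delta_m\coloneqq\Bigl(\delta^2+\frac{2|s|-1}{m}\Bigr)^{1/2}.
\]
\end{proposition}

\begin{proof}
There are $m$ nonzero coefficients, each of modulus $C/\sqrt m$, so
$C_m=C_\infty=C$ and Theorem~\ref{thm:main} gives the lower bound. For $n=1$,
both spaces in \eqref{eq:support} have dimension $m$, so every $v\in\cE_m$ is
admissible in \eqref{eq:residual}. Take $v_j=\alpha\omega^j/\sqrt m$ for
$0\le j<m$, with $\alpha>0$. The residual has $r_0=1-C\alpha$, followed by
$m-1$ entries of modulus $\alpha\delta/\sqrt m$, one entry of modulus
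$\alpha|s|/\sqrt m$, and zeros. Hence
\[
  \cR_m(s)^2\le(1-C\alpha)^2+\alpha^2\,\frac{(m-1)\delta^2+|s|^2}{m}
  =(1-C\alpha)^2+\alpha^2\delta_m^2 .
\]
The choice $\alpha=C/(C^2+\delta_m^2)$ gives the upper bound.
\end{proof}

Since $\delta_m\to\delta$, no larger function of $|s|$ and $C_m$ alone can
replace the right-hand side of \eqref{eq:bound} for all $A$, $z$, and $m$. The
polynomial above varies with $m$, and for a fixed problem the bound need not
be approached.

\paragraph{Effect of scaling.}
Let $A$ be analytic and nonsingular at $s_0$, let $w>0$, and suppose that
$\widehat A(\sigma)=A(s_0+w\sigma)$ has square-summable Taylor coefficients.
Theorem~\ref{thm:main}, applied to $\widehat A$ as in \cite{Gao2026}, shows
that the linearized residual at $\sigma=(s-s_0)/w$ can tend to zero only if
$w\ge|s-s_0|$. The proof of Lemma~\ref{lem:tail} displays the reason. The
lower block rows ask for $v_j=\sigma v_{j-1}$, so for $|\sigma|>1$ they ask
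the blocks to grow, whereas every iterate ends in a zero block.

\section{Conclusions}
\label{sec:conclusions}

For $|s|>1$, the lower bound of Gao and Jiang on the linearized residual
follows from the zero pattern of the infGMRES iterates and two triangle
inequalities. The Toeplitz structure that underlies their algorithms and their
exact residual formula is not needed for it. The direct argument also covers
inexact solves with $A_0$, and it leads to examples showing that the bound is
optimal among those depending only on $|s|$ and $C_m$.

\end{document}
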